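\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[numbers]{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{The Bit Cost of Low-rank Gram Aggregation:\\ A Square-root Lower Bound for All Protocols in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated fine-tuning with Gram matrices, a server must return a rank-$r$ approximation of the average $Q$ of the clients' $k\times k$ matrices. The Procrustes step that FLoRG uses for this purpose is one step of block power iteration. If $\|Q\|\le1$, block Lanczos iteration comes within $\varepsilon r$ of the best squared Frobenius error using $\tilde O(rk/\sqrt\varepsilon)$ bits per client. We prove that in high dimension, local training, nonlinear compression and further interaction cannot improve this rate beyond logarithmic factors. Let $\varepsilon$ and the promised eigengap $g\ge0$ be below an absolute constant, and let $k\ge r\varepsilon^{-14}$. Then every randomized two-client protocol needs $\Omega(rk/\sqrt{\max\{\varepsilon,g\}})$ bits in the worst case, and $\Omega(rk\log(1/\varepsilon)/\sqrt g)$ bits if $\varepsilon\le g^3$. The messages, the number of rounds and the computation are unrestricted. If the server sees only sums of messages, the same bounds hold for the upload of each of $N\ge2\lceil k/r\rceil$ clients holding rank-$r$ factors. The method also gives an $\Omega(k\sqrt\kappa\log(1/\varepsilon))$ bit lower bound for minimizing a sum of two quadratics with large condition number $\kappa$, when $\varepsilon\le\kappa^{-2}$ and $k\ge\varepsilon^{-14}$.
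\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) \citep{hu} fine-tunes a large model through a product of two thin matrices. It suits federated learning \citep{mcmahan} because thin matrices are cheap to transmit. Averaging the two factors separately, however, does not average their products. Meng, Tang and Wong \citep{florg} address this with FLoRG. Client $n$ trains one factor $A_n\in\R^{r\times k}$, and the server forms $Q=\frac1N\sum_nA_n^\top A_n$. It then factors $Q=\tilde A^\top\tilde A$ and aligns $\tilde A$ to the previous global factor $A$ by solving a Procrustes problem.

One difficulty remains: \emph{the average usually has rank greater than $r$}. Some error is then unavoidable, and the natural target is the best rank-$r$ approximation of $Q$. The alignment matrix of FLoRG is the polar factor of $A\tilde A^\top$. Hence, whenever $AQA^\top$ is invertible, the new global factor is
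\begin{equation}\label{eq:power}
A^{+}=(AQA^\top)^{-1/2}A\tilde A^\top\tilde A=(AQA^\top)^{-1/2}AQ .
\end{equation}
This is one step of block power iteration. It needs only the sum of the $r\times k$ messages $AA_n^\top A_n$. Repeating such steps with Lanczos acceleration gives accuracy $\varepsilon$ in about $1/\sqrt\varepsilon$ rounds.

A federated client can do much more than multiply by its matrix. It can train to convergence, diagonalize its data, or send any nonlinear encoding of what it knows. We therefore ask: \emph{can any protocol reach a given aggregation error with substantially fewer bits than an accelerated version of \eqref{eq:power}?}

In high dimension the answer is no. We give two clients independent random orthogonal matrices and ask them for $r$ directions on which the two nearly agree. We then follow the posterior mean of a block matrix built from the inputs. A short conversation has almost no effect on the determinants we associate with this mean, so it behaves like a nilpotent contraction. A nilpotent contraction with approximate eigenvalues near $1$ must have large Frobenius norm, and each unit of squared Frobenius norm costs $\Omega(k)$ bits.

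Our contributions are as follows. The first two assume $\|Q\|\le1$, small $\varepsilon$ and $g$, and $k\ge r\varepsilon^{-14}$.
\begin{itemize}
\item We prove that two-client rank-$r$ aggregation with excess error $\varepsilon r$ and eigengap $g$ needs $\Omega(rk/\sqrt{\max\{\varepsilon,g\}})$ bits, with a further factor $\log(1/\varepsilon)$ when $\varepsilon\le g^3$ (Theorem 3). This holds for all randomized protocols and matches block Lanczos up to $O(\log^2(k/\varepsilon))$.
\item We show that a server which sees only sums needs this many bits from every client, even if each of $N\ge2\lceil k/r\rceil$ clients holds just an $r\times k$ factor (Corollary 1).
\item We prove that two-client quadratic minimization with large condition number $\kappa$ and small relative error $\varepsilon$ needs $\Omega(k\sqrt\kappa)$ bits in dimension $k\ge\max\{\kappa,1/\varepsilon\}^{14}$, with a further factor $\log(1/\varepsilon)$ when $\varepsilon\le\kappa^{-2}$ (Corollary 2). No linear-span assumption is made.
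\end{itemize}

\section{Related Works}

\paragraph{Federated LoRA:} Besides FLoRG, recent aggregation rules align the clients' factors \citep{fedrot} or keep a gauge-invariant server state \citep{gauge}. Peng et al.\ \citep{peng} bound the progress possible in one round when clients submit low-rank updates that are averaged. We allow arbitrary messages and any number of rounds.

\paragraph{Distributed low-rank approximation:} Kannan, Vempala and Woodruff \citep{kvw} and Boutsidis, Woodruff and Zhong \citep{bwz} prove lower bounds of order $rk$ per client. The latter also achieve relative error $1+\varepsilon'$ with $O(Nrk)+\mathrm{poly}(Nr/\varepsilon')$ words. This is consistent with our result, since our instances have optimal squared error $\Theta(k)$ and would require $\varepsilon'$ of order $\varepsilon r/k$. Iterative protocols whose cost depends on the eigengap appear in \citep{garber,alimisis}. Square-root lower bounds are known when the matrix is accessed only through matrix--vector products \citep{ser,bhsw,bn}; see \citep{mv26} for recent results in that model. They do not apply to a client that sees its whole matrix. Dagan, Kur and Shamir \citep{dks} prove a quadratic memory bound for finding an approximate null vector in one pass. To our knowledge, no earlier bound for unrestricted randomized interactive protocols multiplies $rk$ by a power of $1/\varepsilon$ or $1/g$.

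\paragraph{Distributed convex optimization:} Tsitsiklis and Luo \citep{tl} introduced the study of its bit complexity. Their lower bound and that of Korhonen and Alistarh \citep{ka} are linear in the dimension up to logarithms and do not grow polynomially with $\kappa$. Quadratic bounds are known for solving linear systems exactly \citep{vww}. Arjevani and Shamir \citep{as} prove that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are needed under a span assumption on the iterates. Corollary 2 is a counterpart in bits without that assumption.

\paragraph{Techniques:} Lemma 1 combines the standard level-one inequality with a version of conditioning to remove correlations \citep{rt,eldan}. The role of nilpotency is suggested by a theorem of Haagerup and de la Harpe \citep{hh}: a contraction $X$ with $X^n=0$ has numerical radius at most $\cos(\pi/(n+1))$. The upper bound is a finite-precision version of block Krylov iteration \citep{mm,mms}, and we claim no novelty for it.

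\section{Methodology}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A contraction is a matrix of operator norm at most $1$. The letters $c,C$ denote positive absolute constants.

\subsection{Gram Aggregation}

Client $n\in\{1,\dots,N\}$ holds a positive semidefinite matrix $Q_n\in\R^{k\times k}$. Let $Q=\frac1N\sum_nQ_n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. We are promised that $\lambda_1\le1$ and $\lambda_r-\lambda_{r+1}\ge g$, where $g=0$ is allowed. A protocol solves \emph{$(\varepsilon,g)$-aggregation} if, on every such input, with probability at least $2/3$ it outputs a matrix $\hat Q$ of rank at most $r$ with
\begin{equation}\label{eq:goal}
\|Q-\hat Q\|_F^2\le\sum_{i>r}\lambda_i^2+\varepsilon r .
\end{equation}
The output may be a Gram matrix $A^\top A$ or a two-factor LoRA product. Throughout, $s=\max\{\varepsilon,g\}$.

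This is also the simplest fine-tuning problem. FLoRG uses weights $W=W^0+LA^\top AR$ with $L^\top L=RR^\top=I$. For the local losses $\|W-W^0-LQ_nR\|_F^2$, the global loss equals $\|A^\top A-Q\|_F^2$ plus a constant.

In a \emph{protocol}, the clients write bits on a public board. The next speaker and the output are determined by the board and by public randomness. Each bit is an arbitrary measurable function of these and of the speaker's input and private randomness. The cost is the worst-case number of bits written. Broadcasts by the server are thus free, which only strengthens a lower bound.

The accelerated version of \eqref{eq:power} has three steps.

\paragraph{(i) Local Multiplication:} In round $j$, client $n$ uploads $Q_nV_j$, with entries rounded to multiples of $h=(\varepsilon/k)^C$. Here $V_1$ is an orthonormal basis for the range of a public Gaussian $k\times r$ matrix.

\paragraph{(ii) Aggregation:} The server averages the uploads to obtain $Y_j$. It projects $Y_j$ off $V_1,\dots,V_j$ and lets $V_{j+1}$ be an orthonormal basis for the resulting range.

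\paragraph{(iii) Decomposition:} After the last round, let $V$ and $Y$ collect the queried blocks and the answers. Let $\Theta$ be the symmetric matrix that agrees with $V^\top Y$ on and below the diagonal. The output is $V\Theta_rV^\top$, where $\Theta_r$ keeps the positive parts of the $r$ largest eigenvalues of $\Theta$.

\medskip
\noindent\textbf{Theorem 1.} (Upper Bound) \textit{For $1\le r<k$, $0<\varepsilon\le1/2$ and $0\le g\le1$, this protocol solves $(\varepsilon,g)$-aggregation in $O(s^{-1/2}\log(k/\varepsilon))$ rounds. Each client uploads $O(rk\log(Nk/\varepsilon))$ bits per round.}

\medskip
The proof is in Appendix A.1.

\subsection{Theoretical Analysis}

Our lower bound for aggregation needs one assumption, in which $c_0>0$ is a sufficiently small absolute constant.

\medskip
\noindent\textbf{Assumption 1.} (High Dimension) \textit{$0<\varepsilon\le c_0$, $0\le g\le c_0$ and $k\ge r\varepsilon^{-14}$.}

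\medskip
We first study an alignment problem. Clients $1$ and $2$ hold independent Haar-distributed orthogonal matrices $U_1,U_2\in\R^{d\times d}$. Define
\begin{equation}\label{eq:O}
O=\begin{pmatrix}0&U_2^\top\\U_1&0\end{pmatrix},
\end{equation}
and let $J$ be a fixed public contraction that is block diagonal with two $d\times d$ blocks. We use three lemmas, proved in Appendices A.2--A.4. The first turns any protocol into a matrix martingale.

\medskip
\noindent\textbf{Lemma 1.} \textit{For any deterministic protocol with $D$ bits there is a filtration $\mathcal F_0,\dots,\mathcal F_D$, generated by countable partitions, such that $\mathcal F_0$ is trivial and $\mathcal F_D$ determines the transcript. Moreover, $X_t=\E[JO\mid\mathcal F_t]$ and $\Delta_t=X_t-X_{t-1}$ satisfy:}
\begin{itemize}
\item[(a)] \textit{$X_0=0$, $\|X_t\|\le1$, $\tr X_t=0$, and each $\Delta_t$ is supported on a single off-diagonal block;}
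\item[(b)] $\E\|X_D\|_F^2\le9D/d$;
\item[(c)] \textit{$\Var(\langle\Theta,JO\rangle\mid\mathcal F_t)\le100\|\Theta\|_F^2/d$ for every $t$ and every matrix $\Theta$.}
\end{itemize}

By (a), $\Delta_t^2=0$. The second lemma shows that such an increment affects a determinant mainly through its compression to the subspace already in use.

\medskip
\noindent\textbf{Lemma 2.} \textit{Let $z\in[1/2,2]$, $\Lambda\ge2$ and $0<\eta\le1$. Let $H=zI-Y$ satisfy $\|H^{-1}\|\le\Lambda$, and let $P$ be an orthogonal projection with $\|Y(I-P)\|\le\eta$ and $\|(I-P)Y\|\le\eta$. Put $M=H^{-1}-I/z$. If $\Delta^2=0$, then}
\begin{equation}\label{eq:up}
\ln\frac{|\det(H-\Delta)|}{|\det H|}\le-\tr(\Delta M)+8\Lambda^2\big(\|P\Delta P\|_F^2+\eta\|\Delta\|_F^2\big).
\end{equation}
\textit{If also $P\Delta P=0$ and $16\Lambda\sqrt\eta\,\|\Delta\|\le1$, then}
\begin{equation}\label{eq:low}
\ln\frac{|\det(H-\Delta)|}{|\det H|}\ge-\tr(\Delta M)-16\Lambda^2\eta\|\Delta\|_F^2 .
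\end{equation}

The third lemma compares the characteristic polynomial of a contraction just inside and just outside the unit circle. The factor $\gamma$ in front of $\|X\|_F^2$ produces the square root in our bounds.

\medskip
\noindent\textbf{Lemma 3.} \textit{Let $0<\gamma\le1/2$ and $\rho=1-\gamma$. Let $X\in\R^{2d\times2d}$ be a contraction with $\tr X=0$. For every matrix $E$,}
\begin{equation}\label{eq:mob}
\ln|\det(\rho I-X+E)|\le2d\ln\rho+\ln|\det(I-\rho X)|+12\gamma\|X\|_F^2+\frac4\gamma\|E\|_* .
\end{equation}

Together they give the following theorem, proved in Appendix A.5.

\medskip
\noindent\textbf{Theorem 2.} (Cost of Approximate Eigenvectors) \textit{Let $0<\gamma\le1/2$, $\rho=1-\gamma$, $0<\delta\le e^{-11}$ and $d\ge r(\delta\gamma)^{-28}$. Suppose that, with probability at least $1/2$ over $U_1,U_2$ and its own randomness, a protocol outputs $W\in\R^{2d\times r}$ with orthonormal columns and $\|(JO-\rho I)W\|\le\delta\gamma$. Then its cost exceeds}
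\[
10^{-4}\,\frac{rd\ln(1/\delta)}{\gamma}.
\]

Our main result follows by two reductions, given in Appendix A.6.

\medskip
\noindent\textbf{Theorem 3.} (Bit Cost of Gram Aggregation) \textit{Under Assumption 1, every randomized protocol that solves $(\varepsilon,g)$-aggregation for two clients has cost at least}
\[
c\,\frac{rk}{\sqrt{\max\{\varepsilon,g\}}}.
\]
\textit{If also $\varepsilon\le g^3$, its cost is at least $c\,rk\ln(1/\varepsilon)/\sqrt g$. Both bounds hold even when $0\preceq Q_1,Q_2\preceq I$.}

\medskip
Under Assumption 1, Theorems 1 and 3 determine the two-client complexity up to a factor $O(\log^2(k/\varepsilon))$. If $\varepsilon\le g^3$ and $k$ is polynomial in $1/\varepsilon$, the remaining factor is the word size $O(\log k)$. In particular, a scheme that uploads $O(rk)$ words of logarithmic size per round needs $\tilde\Omega(1/\sqrt s)$ rounds, however much local training it performs.

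\section{Consequences}

Both corollaries are proved in Appendix A.7.

\paragraph{Servers that see only sums:} Under secure aggregation \citep{bonawitz}, the server does not see individual messages. In each round of a \emph{sum protocol}, the server chooses a finite abelian group $\mathbb G$. Every client uploads an element of $\mathbb G$ at a cost of $\lceil\log_2|\mathbb G|\rceil$ bits, and only the sum is made public. The element may be any randomized function of the client's input and the public history. The protocol of Theorem 1 has this form.

\medskip
\noindent\textbf{Corollary 1.} \textit{Let Assumption 1 hold, let $N\ge2\lceil k/r\rceil$, and let $Q_n=A_n^\top A_n$ with $A_n\in\R^{r\times k}$. In every sum protocol for $(\varepsilon,g)$-aggregation, the worst-case upload of each client obeys the lower bounds of Theorem 3, with $c/2$ in place of $c$.}

\medskip
A server that sees the individual factors, as in FLoRG, needs only $O(rk\log(Nk/\varepsilon))$ bits from each client. In this regime, seeing only sums therefore costs a factor $\tilde\Theta(1/\sqrt s)$.

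\paragraph{Strongly convex quadratics:} Let two clients hold quadratics $f_1,f_2$ on $\R^k$ whose Hessians have spectra in $[\mu,\kappa\mu]$ for some $\mu>0$. Let $f=(f_1+f_2)/2$.

\medskip
\noindent\textbf{Corollary 2.} \textit{Let $\kappa\ge1/c_0$, $0<\varepsilon\le c_0$ and $k\ge\max\{\kappa,1/\varepsilon\}^{14}$. Suppose that on every such input, with probability at least $2/3$, a protocol outputs $x$ with $f(x)-\min f\le\varepsilon(f(0)-\min f)$. Then its cost is at least $ck\sqrt\kappa$. If $\varepsilon\le\kappa^{-2}$, its cost is at least $ck\sqrt\kappa\ln(1/\varepsilon)$.}

\medskip
Up to a constant, the last bound is one bit per coordinate for each iteration of accelerated gradient descent.

\section{Conclusion}

We showed that, in high dimension, accelerating the power step implicit in FLoRG is optimal for Gram aggregation up to logarithmic factors. This holds among all two-client protocols, and among all sum protocols with sufficiently many rank-$r$ clients. The results are asymptotic and worst-case. The exponent $14$ is not optimized, and the constants give no numerical prediction at current layer sizes. We leave open the remaining logarithmic factors and whether the bound $\Omega(\min\{k^2,rk/\sqrt\varepsilon\})$ holds for all small $\varepsilon$ and $r/k$.

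\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}

Since $Q_n\preceq NI$, each uploaded entry takes $O(\log(Nk/\varepsilon))$ bits. It suffices to prove \eqref{eq:goal} with $O(\varepsilon)$ in place of $\varepsilon$.

Put $Y'=Y+V(\Theta-V^\top Y)$ and $E=Y'-QV$. Then $\|E\|_F=O(kh)$ and $V^\top E$ is symmetric. The symmetric matrix
\[
\tilde Q=Q+EV^\top+VE^\top-V(V^\top E)V^\top
\]
satisfies $\tilde QV=Y'$, $V^\top\tilde QV=\Theta$ and $\|\tilde Q-Q\|=O(kh)$. As $\Theta-V^\top Y$ is strictly upper triangular, $\tilde QV_j$ lies in the span of $V_1,\dots,V_{j+1}$. So the range of $V$ contains that of $p(\tilde Q)V_1$ for every polynomial $p$ of degree less than the number of rounds.

Let $\Pi_i$ project onto the top $i$ eigenvectors of $Q$. By the standard bounds on extreme singular values of Gaussian matrices, $\sigma_{\min}(\Pi_rV_1)\ge c/k$ with probability at least $2/3$. For each $i\le r$, the range of $V_1$ then contains an $i$-dimensional subspace $\mathcal S_i$ on which $\|\Pi_ix\|\ge(c/k)\|x\|$. Let $\tilde\Pi_i$ be the spectral projection of $\tilde Q$ for $[\lambda_i-\varepsilon/4,\infty)$. The Davis--Kahan theorem gives $\|\Pi_i(I-\tilde\Pi_i)\|=O(kh/\varepsilon)$. Hence $\|\tilde\Pi_ix\|\ge c\|x\|/(2k)$ on $\mathcal S_i$.

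If $g\le\varepsilon$, take a shifted Chebyshev polynomial $p$ with $|p|\le1$ on $[-1,\lambda_i-\varepsilon]$ and $p\ge k/\varepsilon$ on $[\lambda_i-\varepsilon/4,\infty)$. Degree $O(\varepsilon^{-1/2}\log(k/\varepsilon))$ suffices. The space $p(\tilde Q)\mathcal S_i$ has dimension $i$, and all Rayleigh quotients of $\tilde Q$ on it are at least $\lambda_i-O(\varepsilon)$.

If $g>\varepsilon$, use the intervals $[-1,\lambda_r-3g/4]$ and $[\lambda_r-g/4,\infty)$, with degree $O(g^{-1/2}\log(k/\varepsilon))$. Then $p(\tilde Q)\mathcal S_r$ is within angle $O(\varepsilon)$ of the top $r$-dimensional eigenspace of $\tilde Q$.

In both cases $\lambda_i(\Theta)\ge\lambda_i-O(\varepsilon)$ for all $i\le r$. Therefore
\[
\|Q\|_F^2-\|Q-V\Theta_rV^\top\|_F^2=2\langle V^\top QV,\Theta_r\rangle-\|\Theta_r\|_F^2\ge\sum_{i\le r}\lambda_i^2-O(\varepsilon r).\qquad\square
\]

\subsection{Proof of Lemma 1}

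\paragraph{Entropy bounds the posterior mean.} Let $G$ be a standard Gaussian $d\times d$ matrix with polar decomposition $G=U|G|$. Then $U$ is Haar and independent of $|G|$, and $\E|G|=aI$ for a scalar $a$. We have $\E\tr|G|^2=d^2$ and $\E\tr|G|^4=d^2(2d+1)\le3d^3$. H\"older's inequality gives $d^2\le(ad)^{2/3}(3d^3)^{1/3}$, so $a^2\ge d/3$. Since $\E[G\mid U]=aU$, Jensen's inequality gives
\[
\E e^{\langle\Theta,U\rangle}\le e^{3\|\Theta\|_F^2/(2d)} .
\]
By independence the same holds for the pair $\mathbf U=(U_1,U_2)$.

Let $\bar{\mathbf U}$ be the mean of $\mathbf U$ given an event of probability $p$. Jensen's inequality gives $\langle\Theta,\bar{\mathbf U}\rangle\le\ln(1/p)+3\|\Theta\|_F^2/(2d)$. Taking $\Theta=d\bar{\mathbf U}/3$ yields $d\|\bar{\mathbf U}\|_F^2\le6\ln(1/p)$. Thus every discrete random variable $\Pi$, with entropy $\mathsf H(\Pi)$ in nats, satisfies
\begin{equation}\label{eq:level}
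d\,\E\big\|\E[\mathbf U\mid\Pi]\big\|_F^2\le6\,\mathsf H(\Pi).
\end{equation}

\paragraph{Extra messages.} Pad the protocol to exactly $D$ bits. After each bit, its sender $n$ repeats the following for as long as possible. Choose, as a function of the board, a matrix $\Theta$ with $\|\Theta\|_F=1$ such that
\[
v:=d\Var(\langle\Theta,U_n\rangle\mid\text{board})>100,
\]
and announce the integer nearest to $\sqrt d\,\langle\Theta,U_n-\E[U_n\mid\text{board}]\rangle$. The original bits are computed as before and ignore these messages.

An integer random variable with second moment $w$ has entropy at most $\frac12\ln(2\pi e(w+\frac1{12}))$. Here $w\le(\sqrt v+\frac12)^2$. Since $v>100$, the conditional entropy of an extra message is at most $(v-\frac14)/12$.

The message confines the rounded quantity to an interval of length $1$, leaving variance at most $\frac14$. So it raises $d\|\E[\mathbf U\mid\text{board}]\|_F^2$ by at least $v-\frac14$ in conditional expectation.

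Let $\Psi$ be the left side of \eqref{eq:level} after any fixed number of messages. The chain rule for entropy and the orthogonality of martingale increments give $\Psi\le6(D\ln2+\Psi/12)$. Hence $\Psi\le9D$. In particular, the expected number of extra messages is finite, so the process ends almost surely. The bound passes to the final board by bounded convergence.

\paragraph{The filtration.} Let $\mathcal F_t$ be generated by the board after the $t$-th original bit and its extra messages. Each value of the board specifies a product event in $(U_1,U_2)$. So the two inputs remain conditionally independent, and a message leaves the other client's conditional law unchanged. This gives (a). Part (b) follows from $\Psi\le9D$ and $\|J\|\le1$.

Initially each $U_n$ has covariance $I/d$. At each later $t$, the sender has restored the bound $100I/d$, and the other client's covariance has not changed. Conditional independence and $\|J\|\le1$ give (c). \hfill$\square$

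\subsection{Proof of Lemma 2}

We have $M=H^{-1}Y/z=YH^{-1}/z$. Hence $\|M(I-P)\|$ and $\|(I-P)M\|$ are at most $2\Lambda\eta$. Also $\|M\|\le\Lambda+2\le2\Lambda$. Let $\Gamma=P+\sqrt\eta(I-P)$ and $\tilde M=\Gamma^{-1}M\Gamma^{-1}$. Each of the four blocks of $\tilde M$ with respect to $P$ has norm at most $2\Lambda$, so $\|\tilde M\|\le4\Lambda$.

Since $\Delta^2=0$, we have $I-\Delta H^{-1}=(I-\Delta/z)(I-\Delta M)$ and $\det(I-\Delta/z)=1$. With $\Xi=\Gamma\Delta\Gamma\tilde M$, which is similar to $\Delta M$, it follows that
\[
\frac{\det(H-\Delta)}{\det H}=\det(I-\Xi),\qquad \tr\Xi=\tr(\Delta M),\qquad
\|\Xi\|_F^2\le16\Lambda^2\big(\|P\Delta P\|_F^2+\eta\|\Delta\|_F^2\big).
\]
The eigenvalues $\zeta$ of $\Xi$ satisfy $\sum|\zeta|^2\le\|\Xi\|_F^2$ by Schur's inequality. Summing $\ln|1-\zeta|\le-\mathrm{Re}\,\zeta+|\zeta|^2/2$ gives \eqref{eq:up}.

Under the extra hypotheses, $\|\Gamma\Delta\Gamma\|\le2\sqrt\eta\|\Delta\|$, so $\|\Xi\|\le1/2$. Then $\ln|1-\zeta|\ge-\mathrm{Re}\,\zeta-|\zeta|^2$ for every eigenvalue, which gives \eqref{eq:low}. \hfill$\square$

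\subsection{Proof of Lemma 3}

Let $G=(I-\rho X)^{-1}$, $Y=(\rho I-X)G$ and $\Sigma=(I-X^\top X)^{1/2}$. Then $\|G\|\le1/\gamma$, and expanding gives
\[
I-Y^\top Y=(1-\rho^2)G^\top\Sigma^2G .
\]
In particular $\|Y\|\le1$. Using $\|\Sigma\|\le1$ and $\tr X=0$,
\[
\|\Sigma G\|_F^2\ge2\tr\big(\Sigma G(I-\rho X)\Sigma\big)-\|(I-\rho X)\Sigma\|_F^2
\ge2\tr\Sigma^2-\|I-\rho X\|_F^2\ge2d-3\|X\|_F^2 .
\]
Therefore $\|Y\|_F^2\le2d\rho^2+6\gamma\|X\|_F^2$.

For $\sigma\in[0,1]$ and $\sigma'\ge0$ we have
\[
\ln\sigma'\le\ln\rho+\frac{\sigma^2-\rho^2}{2\rho^2}+4|\sigma'-\sigma| .
\]
Indeed, the first two terms on the right majorize $\ln\sigma$ and are $4$-Lipschitz on $[0,1]$, while $\ln$ is $1$-Lipschitz on $[1,\infty)$. Apply this to the ordered singular values $\sigma_i$ of $Y$ and $\sigma_i'$ of $Y+EG$. Mirsky's inequality gives $\sum_i|\sigma_i'-\sigma_i|\le\|EG\|_*\le\|E\|_*/\gamma$. Hence
\[
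\ln|\det(Y+EG)|\le2d\ln\rho+12\gamma\|X\|_F^2+4\|E\|_*/\gamma,
\]
which is \eqref{eq:mob}. \hfill$\square$

\subsection{Proof of Theorem 2}

Set
\[
\ell=\ln\frac1\delta,\quad u=\frac1{\delta\gamma},\quad\Lambda=\frac u3,\quad\eta=u^{-3},\quad m=ru^8,\quad q=\frac{r\ell}{1000\gamma}.
\]
Then $\ell\ge11$, $u\ge10^5$, $q\le ru$ and $d\ge ru^{28}$.

Suppose the cost is at most $10^{-4}rd\ell/\gamma$. Fix the protocol's randomness so that it still succeeds with probability at least $1/2$. Each client knows one block row of $(JO-\rho I)W$. Append one bit per client, stating whether that block row has norm at most $\delta\gamma$. Apply Lemma 1 to the resulting protocol, of length $D$. Then $\E\|X_D\|_F^2\le9D/d\le q$.

The event $\mathcal A$ that both answers are yes has probability at least $1/2$. Both $\mathcal A$ and $W$ are $\mathcal F_D$-measurable, so Jensen's inequality gives
\begin{equation}\label{eq:acc}
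\|(X_D-\rho I)W\|\le2\delta\gamma\quad\text{on }\mathcal A .
\end{equation}

\paragraph{Step 1: A repaired matrix.} We maintain an increasing block-diagonal orthogonal projection $P_t$ and a matrix
\[
H_t=\rho I-X_t+E_t+Z_t,\qquad P_0=E_0=Z_0=0 .
\]
To \emph{insert} a vector $(v_1,v_2)\in\R^d\times\R^d$ means to add $(v_1,0)$ and $(0,v_2)$ to the range of $P$. At time $t\ge1$, do the following.
\begin{enumerate}
\item Set $E_t=E_{t-1}+P_{t-1}\Delta_tP_{t-1}$. The current matrix becomes $H=H_{t-1}-\hat\Delta_t$, where $\hat\Delta_t=\Delta_t-P_{t-1}\Delta_tP_{t-1}$.
\item While fewer than $r$ repairs have been made in total and $H$ has a singular value $\sigma<1/\Lambda$, make a \emph{repair}: take unit singular vectors with $Hv=\sigma v'$, add $\gamma v'v^\top$ to $Z$, and insert $v$ and $v'$.
\item While some unit vector $v$ with $Pv=0$ has $\|X_tv\|>\eta$ or $\|X_t^\top v\|>\eta$, insert $v$.
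\end{enumerate}
All choices are $\mathcal F_t$-measurable. Let $\tau$ be the first time at whose end $\rank P_t>m$, or $r$ repairs have been made, or $t=D$. Let $\nu\le r$ be the number of repairs up to time $\tau$. By orthogonality of increments,
\[
\E\sum_{t\le\tau}\|\Delta_t\|_F^2=\E\|X_\tau\|_F^2\le q .
\]

We always have $E_t=P_tE_tP_t$ and $Z_t=P_tZ_tP_t$. Thus for $t<\tau$, the pair $(H_t,P_t)$ satisfies the hypotheses of Lemma 2 with $z=\rho$. So does $(\rho^{-1}I-X_t,P_t)$ with $z=1/\rho$, since $\|(\rho^{-1}I-X_t)^{-1}\|\le1/\gamma\le\Lambda$.

\paragraph{Step 2: The rank stays small.} Consider $\|X_t(I-P_t)\|_F^2+\|(I-P_t)X_t\|_F^2$, which starts at $0$. Replacing $X_{t-1}$ by $X_t$ raises it by at most $2\E[\|\Delta_t\|_F^2\mid\mathcal F_{t-1}]$ in conditional expectation. Insertions never raise it, and each insertion in item 3 lowers it by at least $\eta^2$. So the expected number of the latter is at most $2q/\eta^2$. Hence $\E\rank P_\tau\le4q/\eta^2+4r\le8ru^7$, and
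\begin{equation}\label{eq:rank}
\Pr(\rank P_\tau>m)\le8/u .
\end{equation}

\paragraph{Step 3: The matrix $E_\tau$ is small.} Let $\mathcal M_j=\{P_jYP_j:Y\in\R^{2d\times2d}\}$, a space of dimension $(\rank P_j)^2$, and let $\mathcal M_{-1}=\{0\}$. Let $\pi_j$ be the Frobenius-orthogonal projection onto $\mathcal M_j\cap\mathcal M_{j-1}^\perp$. Exchanging sums gives
\[
E_\tau=\sum_{t\le\tau}\sum_{j<t}\pi_j\Delta_t=\sum_{j<\tau}\pi_j(X_\tau-X_j),
\]
and the terms of the last sum are mutually orthogonal. On $\{j<\tau\}$, Jensen's inequality and Lemma 1(c) give
\[
\E\big[\|\pi_j(X_\tau-X_j)\|_F^2\mid\mathcal F_j\big]\le\E\big[\|\pi_j(JO-X_j)\|_F^2\mid\mathcal F_j\big]\le\frac{100}d\rank\pi_j .
\]
Since $\rank P_{\tau-1}\le m$, we have $\sum_{j<\tau}\rank\pi_j\le m^2$ and $\rank E_\tau\le m$. As $E_{t\wedge\tau}$ is a martingale, we obtain
\begin{equation}\label{eq:leak}
\E\sum_{t\le\tau}\|P_{t-1}\Delta_tP_{t-1}\|_F^2=\E\|E_\tau\|_F^2\le\frac{100m^2}d,\qquad
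\E\|E_\tau\|_*\le\frac{10m^{3/2}}{\sqrt d}\le\frac{10r}{u^2}.
\end{equation}

\paragraph{Step 4: Success forces many repairs.} We claim that $\nu\ge r-u\|E_\tau\|_*$ on $\mathcal A\cap\{\rank P_\tau\le m\}$. This is clear if $\nu=r$. Otherwise $\tau=D$, and every singular value of $H_D$ is at least $1/\Lambda=3\delta\gamma$.

At most $u\|E_D\|_*$ singular values of $E_D$ are at least $\delta\gamma$, and $\rank Z_D\le\nu$. If the claim failed, the range of $W$ would contain a unit vector $w$ with $Z_Dw=0$ and $\|E_Dw\|<\delta\gamma$. Then \eqref{eq:acc} would give $\|H_Dw\|<3\delta\gamma$, a contradiction. With \eqref{eq:rank} and \eqref{eq:leak}, the claim yields
\begin{equation}\label{eq:many}
\E\nu\ge r\Big(\frac12-\frac8u\Big)-\frac{10r}u\ge\frac r3 .
\end{equation}

\paragraph{Step 5: The determinant allows few repairs.} Because $P_{t-1}$ is block diagonal, $\hat\Delta_t$ is supported on the same block as $\Delta_t$. So $\hat\Delta_t^2=0$. Moreover,
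\[
P_{t-1}\hat\Delta_tP_{t-1}=0,\qquad\|\hat\Delta_t\|\le4,\qquad\|\hat\Delta_t\|_F\le\|\Delta_t\|_F,\qquad64\Lambda\sqrt\eta\le1 .
\]
Thus \eqref{eq:low} applies to item 1, and $H$ stays invertible. The trace term in \eqref{eq:low} is linear in $\Delta_t$, with bounded $\mathcal F_{t-1}$-measurable coefficients, so its conditional mean is zero. Each repair multiplies $|\det H|$ by $(\sigma+\gamma)/\sigma\ge\gamma\Lambda=1/(3\delta)$. Therefore
\begin{equation}\label{eq:A}
\E\ln|\det H_\tau|\ge2d\ln\rho+(\ell-\ln3)\,\E\nu-16\Lambda^2\eta q .
\end{equation}

Next apply \eqref{eq:up} to $\rho^{-1}I-X_{t-1}$ and the increment $\Delta_t$. The trace terms again have mean zero, so \eqref{eq:leak} gives
\begin{equation}\label{eq:B}
\E\ln|\det(I-\rho X_\tau)|\le8\Lambda^2\Big(\frac{100m^2}d+\eta q\Big)\le\frac ru+8\Lambda^2\eta q .
\end{equation}

Finally, apply Lemma 3 with $E=E_\tau+Z_\tau$. Since $\|Z_\tau\|_*\le\gamma\nu$,
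\begin{equation}\label{eq:C}
\E\ln|\det H_\tau|\le2d\ln\rho+\E\ln|\det(I-\rho X_\tau)|+12\gamma q+4\,\E\nu+\frac{40r}u .
\end{equation}
Combining \eqref{eq:A}--\eqref{eq:C} and using $24\Lambda^2\eta=\frac83\delta\gamma\le\gamma$, we get
\[
(\ell-\ln3-4)\,\E\nu\le13\gamma q+\frac{41r}u=0.013\,r\ell+\frac{41r}u .
\]
By \eqref{eq:many} and $\ell\ge11$, the left side is at least $r\ell/6$. This is a contradiction. \hfill$\square$

\subsection{Proof of Theorem 3}

Let $d=\lfloor k/2\rfloor$. If $k$ is odd, pad the inputs with a zero row and column and delete that row and column from the output. This does not increase its rank or its error. Define
\[
T_n=\begin{pmatrix}I&-U_n^\top\\-U_n&I\end{pmatrix},\qquad T=T_1+T_2=(I-O)^\top(I-O).
\]
Client $n$ knows $T_n$, and $0\preceq T_n\preceq2I$. Let $B\in\R^{2d\times r}$ consist of the first $r$ coordinate vectors. For $0<\gamma\le1/2$ and $\rho=1-\gamma$, put
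\[
\mu=\frac{\gamma^2}\rho,\quad\theta=\frac{1-\rho^2}\rho,\quad F=\frac{I-\rho O}{\sqrt\rho},\quad S=T-\theta BB^\top,\quad\xi=\sum_{j\ge1}\rho^j\|B^\top O^jB\| .
\]
Then $F^\top F=T+\mu I$, so $\gamma^2\|w\|^2\le\|Fw\|^2\le5\|w\|^2$. Let $\mathcal E$ be the range of $F^{-\top}B$.

\medskip
\noindent\textbf{Lemma 4.} \textit{We have $\E\xi\le C\gamma^{-2}\sqrt{r/d}$ and $\|\theta B^\top(T+\mu I)^{-1}B-I\|\le2\xi$. For every $w$, with $v=O^\top Fw$ and $J=I-BB^\top$,}
\begin{align}
\big|w^\top(S+\mu I)w-\dist(Fw,\mathcal E)^2\big|&\le10\xi\|w\|^2,\label{eq:dist}\\
\|(JO-\rho I)v\|&\le2\dist(Fw,\mathcal E)+2\xi\|v\|.\label{eq:res}
\end{align}

\noindent\textit{Proof.} Odd powers of $O$ contribute nothing to $\xi$. For even powers, $B^\top O^{2j}B=B_0^\top U^jB_0$, where $U=U_2^\top U_1$ is Haar and $B_0$ is the upper block of $B$.

Let $V_1=B_0$, and let $V_{i+1}$ be an orthonormal basis for the projection of $UV_i$ off $V_1,\dots,V_i$. Suppose $jr\le d/2$ and $i\le j$. Given $UV_1,\dots,UV_{i-1}$, the matrix $UV_i$ is a uniform frame with at most $r$ columns in a space of dimension at least $d/2$. Concentration on the sphere and a union bound over two $1/4$-nets of size at most $9^r$ give $\E\|B_0^\top UV_i\|^2\le Cr/d$. The columns of $U^{j-1}B_0$ lie in the span of $V_1,\dots,V_j$, so
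\[
\E\|B_0^\top U^jB_0\|^2\le\sum_{i\le j}\E\|B_0^\top UV_i\|^2\le Cjr/d .
\]
The bound $Cjr/d$ is trivial when $jr>d/2$. Summing over $j$ bounds $\E\xi$.

The second claim follows from the identity $\theta(T+\mu I)^{-1}=\sum_{j\in\mathbb Z}\rho^{|j|}O^j$. It says that $G=\sqrt\theta F^{-\top}B$ satisfies $\|G^\top G-I\|\le2\xi$. Hence $GG^\top$ is within $2\xi$ of the projection onto $\mathcal E$. Since $S+\mu I=F^\top(I-GG^\top)F$, this proves \eqref{eq:dist}.

Write the projection of $Fw$ onto $\mathcal E$ as $(I-\rho O^\top)^{-1}Ba$, so that $\|a\|\le2\|v\|$. Let $v_0=O^\top(I-\rho O^\top)^{-1}Ba$. Then $\|v-v_0\|=\dist(Fw,\mathcal E)$ and $(O-\rho I)v_0=Ba$. As $JB=0$,
\[
(JO-\rho I)v_0=-\rho BB^\top v_0=-B\sum_{j\ge1}\rho^jB^\top O^{-j}Ba .
\]
This has norm at most $2\xi\|v\|$, and \eqref{eq:res} follows. \hfill$\square$

\paragraph{The instance.} Take $\gamma=3\sqrt s\le1/4$ and
\[
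Q_n=\tfrac13\big(2I-T_n+\tfrac\theta2BB^\top\big),\qquad\text{so that}\qquad 0\preceq Q_n\preceq I,\quad Q=\tfrac16(4I-S).
\]
Assumption 1 gives $\E\xi\le C\varepsilon^6$. So $\xi\le\varepsilon^2$ with probability at least $0.99$, and we work on this event.

Let $\lambda_\pm=(4+\mu\pm10\xi)/6$. Apply \eqref{eq:dist} on the whole space and on the $r$-dimensional space $F^{-1}\mathcal E$. This shows that $\lambda_1,\dots,\lambda_r\in[\lambda_-,\lambda_+]$. The quadratic form of $S$ is nonnegative on the kernel of $B^\top$, so $\lambda_{r+1}\le2/3$. The eigengap is thus at least $(9s-10\xi)/6\ge g$. Hence the promise holds and the protocol succeeds, with joint probability at least $0.99\cdot\frac23>\frac12$.

Let $W\in\R^{2d\times r}$ have orthonormal columns whose span contains the row space of a successful output $\hat Q$. Then $\|Q-\hat Q\|_F^2\ge\|Q\|_F^2-\|QW\|_F^2$. By \eqref{eq:goal} and $Q^2\preceq\lambda_+Q$,
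\[
\lambda_+\tr(W^\top QW)\ge r\lambda_-^2-\varepsilon r,\qquad\text{and so}\qquad\tr\big(W^\top(\lambda_+I-Q)W\big)\le2\varepsilon r .
\]
The matrix in the last trace is positive semidefinite, so at least $r'=\lceil r/2\rceil$ of its eigenvalues are at most $4\varepsilon$.

The corresponding subspace depends on $Q$, so we spend a few bits to make such a subspace public. The operator-norm unit ball of $a\times b$ matrices has an $\varepsilon$-net of size at most $(3/\varepsilon)^{ab}$. Each client therefore sends $W^\top Q_nW$ to within $\varepsilon$ using $O(r^2\log(1/\varepsilon))$ bits. By Assumption 1 this is at most $rk$ bits in total. The top $r'$ eigenvectors of the symmetrized average determine a public $r'$-dimensional subspace $\mathcal W$ on which the quadratic form of $\lambda_+I-Q$ is at most $6\varepsilon\|w\|^2$. Equivalently,
\begin{equation}\label{eq:good}
w^\top\big(S+(\mu+10\xi)I\big)w\le36\varepsilon\|w\|^2\qquad(w\in\mathcal W).
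\end{equation}

\paragraph{The first bound.} Let $\mu',\theta',\xi'$ be the quantities defined with $2\gamma$ in place of $\gamma$. Then $\mu'\le72s$, $\theta'\ge2\theta$ and $\xi'\le\xi$. For these parameters, \eqref{eq:dist} gives $2\theta BB^\top\preceq T+(\mu'+10\xi)I$. This is equivalent to $T\preceq2S+(\mu'+10\xi)I$. Together with \eqref{eq:good}, it gives
\[
\|(O-I)w\|=\sqrt{w^\top Tw}\le13\sqrt s\,\|w\|\qquad(w\in\mathcal W).
\]
Apply Theorem 2 with rank $r'$, with $\delta=e^{-11}$, with $\hat\gamma=13e^{11}\sqrt s$ in place of $\gamma$, and with $J=(1-\hat\gamma)I$. We have $\hat\gamma\le1/2$ for small $c_0$, and $d\ge r'(13\sqrt s)^{-28}$ by Assumption 1. So the extended protocol costs at least $crk/\sqrt s$. For small $c_0$, the $rk$ added bits are at most half of this.

\paragraph{The second bound.} Now let $\varepsilon\le g^3$, so that $\gamma=3\sqrt g$. By \eqref{eq:dist} and \eqref{eq:good}, $\dist(Fw,\mathcal E)\le6\sqrt\varepsilon\|w\|$ on $\mathcal W$. Let $J=I-BB^\top$, which is a block-diagonal contraction. By \eqref{eq:res}, the vector $v=\rho^{-1/2}(O^\top-\rho I)w$ satisfies
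\[
\|v\|\ge\gamma\|w\|,\qquad\|(JO-\rho I)v\|\le C\sqrt\varepsilon\,\|w\|\qquad(w\in\mathcal W).
\]

Let $W'$ be an orthonormal basis of $\mathcal W$. Each client knows one block row of $O^\top W'$ and sends it to within $\varepsilon$ in operator norm, using $O(rd\log(1/\varepsilon))$ bits. This changes each $v$ by at most $3\varepsilon\|w\|\le\|v\|/2$. So the perturbed vectors form a public $r'$-dimensional subspace on which $JO-\rho I$ has norm at most $C_1\sqrt\varepsilon/\gamma$, for a constant $C_1\ge1$.

Apply Theorem 2 with $\delta=C_1\sqrt\varepsilon/\gamma^2\le C_1\varepsilon^{1/6}$. For small $c_0$ we have $\ln(1/\delta)\ge\max\{11,\frac17\ln(1/\varepsilon)\}$. Also $\delta\gamma\ge2\sqrt\varepsilon$, so the dimension condition holds. The extended protocol thus costs at least $crk\ln(1/\varepsilon)/\sqrt g$. For small $c_0$, the $O(rk\log(1/\varepsilon))$ added bits are at most half of this. \hfill$\square$

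\subsection{Proofs of Corollaries 1 and 2}

\paragraph{Corollary 1.} Split the clients into two groups, each of size at least $\lceil k/r\rceil$. Given the matrices $Q_1,Q_2$ of Theorem 3, party $i$ uses an eigendecomposition to write $Q_i/2=\frac1N\sum_nA_n^\top A_n$, where the sum runs over group $i$ and $A_n\in\R^{r\times k}$. The average over all $N$ clients is then $Q$. Each party simulates its group and, in each round, writes the group's partial sum on the board. The result is a two-client protocol whose cost is twice the upload of one client. \hfill$\square$

\paragraph{Corollary 2.} Use the notation of Appendix A.6 with $r=1$ and $B=b$. Choose $\gamma=\Theta(\kappa^{-1/2})$ so that $(4+\mu)/\mu=\kappa$, and set
\[
f_n(x)=\tfrac12x^\top(2T_n+\mu I)x-b^\top x .
\]
For odd $k$, add a separate coordinate with curvature $\mu$. By Lemma 4, $\xi\le\min\{\varepsilon,1/\kappa\}^2$ with probability at least $0.99$. The minimizer of $f$ is $x^*=(T+\mu I)^{-1}b$. It satisfies $Fx^*\in\mathcal E$ and $\|Fx^*\|^2=b^\top x^*=\Theta(1/\gamma)$. Success means that
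\begin{equation}\label{eq:quad}
\|F(x-x^*)\|\le\sqrt\varepsilon\,\|Fx^*\| .
\end{equation}

By the resolvent identity, Lemma 4 at $\gamma$ and $2\gamma$, and $\theta'\ge2\theta$,
\[
\|x^*\|^2\ge\frac{b^\top(T+\mu I)^{-1}b-b^\top(T+\mu'I)^{-1}b}{\mu'-\mu}\ge c\gamma^{-3}.
\]
By \eqref{eq:quad}, $\|x-x^*\|^2\le C\varepsilon\gamma^{-3}$ and $x^\top Tx\le\|Fx\|^2\le C/\gamma$. For small $c_0$ it follows that $x\ne0$ and $\|(O-I)x\|\le C_2\kappa^{-1/2}\|x\|$, with $C_2\ge2$. Apply Theorem 2 with $\delta=e^{-11}$, $\hat\gamma=C_2e^{11}\kappa^{-1/2}$ and $J=(1-\hat\gamma)I$. This gives the bound $ck\sqrt\kappa$.

Now let $\varepsilon\le\kappa^{-2}$ and $J=I-bb^\top$. By \eqref{eq:quad}, $\dist(Fx,\mathcal E)\le2\sqrt\varepsilon\|Fx\|$. By \eqref{eq:res}, the vector $v=O^\top Fx$ satisfies $\|(JO-\rho I)v\|\le5\sqrt\varepsilon\|v\|$. The clients send the two blocks of $O^\top x/\|x\|$ to within $\varepsilon$, using $O(k\log(1/\varepsilon))$ bits. This determines $v$ to relative error $O(\varepsilon/\gamma)=O(\sqrt\varepsilon)$. Theorem 2 then applies with $\delta=C_3\sqrt\varepsilon/\gamma=O(\varepsilon^{1/4})$, for a constant $C_3\ge2$. It gives a cost of at least $ck\sqrt\kappa\ln(1/\varepsilon)$. For small $c_0$, the added bits are at most half of this. \hfill$\square$

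\end{document}
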